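# The Limits of Counting Steps: Abel Means and Other Long-Run Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory that deterministic strategies need in two-player games on infinite, finitely branching graphs with weights in $[-1,1]$. Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove showed that a step counter suffices to ensure a non-negative $\limsup$ mean payoff. We determine how far this extends to other ways of averaging the weights.

For the *Abel mean*, that is, the $\limsup$ or $\liminf$ of the normalised discounted payoff as the discount factor tends to $1$, we show that a step counter, a reward counter and finite memory together are insufficient. To lose at most $\varepsilon$, a strategy needs $\Theta(\log^2(1/\varepsilon))$ bits besides the step counter in the worst case.

We then consider all averages obtained by stretching a fixed probability density over longer and longer horizons. A step counter, with or without finite memory, suffices for the objective "$\limsup\ge0$" if and only if the density is a power law on an interval $(0,b)$ or $(b,\infty)$.

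## 1 Introduction

In a game on a graph, two players move a token along the edges of an *arena* forever. Player 1 stands for a controller and wants the resulting path to satisfy an *objective*. Player 2 stands for a hostile environment. A winning strategy of Player 1 is then a correct controller, and the information that it must store measures how hard it is to implement.

**Strategy complexity.** On finite arenas, mean-payoff games can be played optimally without memory [EM79]. On infinite arenas, even finite memory may be insufficient. Bose et al. [BIPTV24] asked when it is enough to have a *step counter*, which records only the time elapsed. They proved that, over finitely branching arenas, a step counter suffices for the objective "$\limsup$ mean payoff $\ge 0$". This follows from their general theorem on prefix-independent intersections of open *step-monotonic* objectives, that is, open objectives for which any two histories of equal length are comparable.

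Related objectives also have simple strategies. With integer weights, no memory is needed on any arena for a positive $\liminf$ mean payoff [OS26], or for a total payoff tending to $+\infty$ [COV24]. In countable Markov decision processes, a step counter and a *reward counter*, which holds the sum of the weights seen, suffice for $\liminf$ mean payoff [MM23].

**Long-run averages.** The mean payoff is one of two classical long-run averages of a sequence $c_0c_1\ldots$. The other is the Abel mean,
$$(1-\lambda)\sum_{n\ge0}\lambda^nc_n\qquad\text{as }\lambda\to1 .$$
There are good reasons to expect the two to behave alike. For bounded sequences, each converges if and only if the other does, although their upper and lower limits can differ (see [BFZ14]). The same equivalence holds for the uniform convergence of values of dynamic programs and games [LS92, Zil16]. Moreover, for every fixed $\lambda$, discounted games on finitely branching arenas need no memory [Ohl21, Corollary 2.1].

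Both means are instances of one construction. Given a probability density $\varphi$ on $(0,\infty)$, called a *kernel*, take the expected weight at the random time $TY$, where $Y$ has density $\varphi$, and let $T\to\infty$. The uniform density gives the mean payoff, and the exponential density gives the Abel mean. Finite arenas cannot tell kernels apart (Remark 3). For every kernel, the objective "$\limsup\ge0$" is prefix-independent and a countable intersection of open sets. So the only hypothesis of the theorem of Bose et al. in question is step-monotonicity.

The closest earlier classification is due to Chatterjee, Doyen and Singh [CDS11]. For a different class of weighted averages, with summable or bounded coefficients, they show that essentially only discounted and mean payoff admit memoryless optimal strategies on finite arenas. We know of no earlier memory bounds for Abel means on infinite arenas.

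**Our contributions.** Throughout, weights lie in $[-1,1]$, arenas are finitely branching, and strategies are deterministic. Our lower bounds use acyclic arenas of out-degree two with weights $-1$, $0$ and $1$. Table 1 summarises the results.

- For the $\limsup$ and $\liminf$ Abel objectives, strict or not, a step counter, a reward counter and finite memory do not suffice. To lose at most $\varepsilon$, Player 1 may need $2^{\Omega(\log^2(1/\varepsilon))}$ memory states besides both counters (Theorem 9). The proof forces her to remember a polynomial.
- This bound is tight: a step counter and $2^{O(\log^2(1/\varepsilon))}$ states always suffice, whatever the arena (Theorem 10). The worst-case number of states is therefore quasi-polynomial in $1/\varepsilon$, whereas for the mean payoff it is one.
- For an arbitrary kernel, a step counter suffices for "$\limsup\ge0$" exactly when the kernel is a power law on some $(0,b)$ or $(b,\infty)$. For all other kernels, adding finite memory does not help (Theorem 13). Within this class of objectives, the sufficient condition of Bose et al. is thus also necessary.

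| Payoff | Objective "$\ge0$" | Loss at most $\varepsilon$ |
|---|---|---|
| $\limsup$ mean payoff | SC sufficient [BIPTV24] | SC sufficient |
| $\limsup$, power-law kernel | SC sufficient (Thm. 13) | SC sufficient |
| $\limsup$ or $\liminf$, any other kernel | SC + FM insufficient (Thm. 13) | SC + a number of states that is unbounded as $\varepsilon\to0$ is necessary |
| $\limsup$ or $\liminf$ Abel mean | SC + RC + FM insufficient (Thm. 9) | SC + $\Theta(\log^2(1/\varepsilon))$ bits (Thms. 9, 10) |

*Table 1. Results over finitely branching arenas with weights in $[-1,1]$. SC, RC and FM stand for step counter, reward counter and finite memory.*

**Structure.** Section 2 gives the definitions. Section 3 develops a lower-bound construction for any kernel and applies it to the Abel mean. Section 4 proves the matching upper bound, and Section 5 classifies all kernels. The proofs of three analytic lemmas are in the appendices.

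## 2 Preliminaries

**Games.** Let $C=\mathbb Q\cap[-1,1]$. An *arena* consists of a set $V=V_1\uplus V_2$ of vertices and a set $E\subseteq V\times C\times V$ of edges, with at least one edge leaving each vertex. It is *finitely branching* if finitely many edges leave each vertex. The weight of an edge $e$ is written $\mathsf{col}(e)$. A *history* is a finite path, a *play* is an infinite path, and an *objective* is a subset of $C^\omega$.

**Strategies.** A *strategy* of Player 1 assigns an outgoing edge to each history ending in $V_1$. It *ensures* a property from $v$ if the weight sequence of every play from $v$ consistent with it has that property.

An *SC + $K$ strategy* keeps a memory state from a set of size $K$. Its move is a function of the current vertex, the number of steps so far and the memory state. After each step, the new memory state is a function of the old one, the number of steps and the edge taken. In an *SC + RC + $K$ strategy*, both functions may also depend on the sum of the weights so far. A *step-counter strategy* is an SC + 1 strategy. We write FM in place of $K$ to allow any finite $K$, which may depend on the arena.

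A class of strategies *suffices* for an objective if, in every finitely branching arena and from every vertex from which Player 1 can ensure the objective, she can do so with a strategy of that class.

**Quantitative objectives.** We identify a word $w=c_0c_1\ldots$ with the function $w(t)=c_{\lfloor t\rfloor}$. A *kernel* is a measurable function $\varphi\colon(0,\infty)\to[0,\infty)$ with integral $1$. For a bounded measurable $f$ and a real *horizon* $T>0$, let
$$A_T(f)=\int_0^\infty\varphi(x)f(Tx)\,dx,\qquad \overline A(f)=\limsup_{T\to\infty}A_T(f),\qquad \underline A(f)=\liminf_{T\to\infty}A_T(f).$$
The *four objectives of $\varphi$* are $\overline A_{\ge0}$, $\overline A_{>0}$, $\underline A_{\ge0}$ and $\underline A_{>0}$. For instance, $\overline A_{\ge0}=\{w\in C^\omega\mid\overline A(w)\ge0\}$.

**Example 1.** The uniform density on $(0,1)$ gives the mean payoff. The uniform density on $(\frac12,1)$ averages the most recent half of the play. The density $2(1-x)$ on $(0,1)$ gives the Cesàro mean of order two. The *Abel kernel* $e^{-x}$ gives
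$$A_T(w)=(1-\lambda)\sum_{n\ge0}\lambda^nc_n,\qquad\text{where }\lambda=e^{-1/T}.$$

For $X\in\{\overline A,\underline A\}$, let $K_X(\varepsilon)$ be the least $K$ such that the following holds for all finitely branching arenas, initial vertices and reals $\theta$: if Player 1 can ensure $X\ge\theta$, then some SC + $K$ strategy ensures $X\ge\theta-\varepsilon$.

**Lemma 2.** *If $f$ and $g$ are bounded and measurable and $\int_0^t(f-g)=o(t)$, then $A_T(f)-A_T(g)\to0$ for every kernel.*

*Proof.* We have $\int\psi(x)(f-g)(Tx)\,dx\to0$ whenever $\psi$ is the indicator of a bounded interval. Linear combinations of such indicators are dense in $L^1$, and $f-g$ is bounded. ∎

In particular, $\overline A$ and $\underline A$ are *prefix-independent*: adding or deleting a finite prefix does not change them.

**Remark 3.** On a finite arena, every kernel gives the mean-payoff value $\theta$, and memoryless strategies are optimal. Indeed, under an optimal memoryless strategy of Player 1 [EM79], every reachable cycle has mean at least $\theta$. So $\int_a^b(w-\theta)$ is bounded below uniformly in $a<b$. Approximating $\varphi$ by non-negative step functions gives $\underline A(w)\ge\theta$. Symmetrically, Player 2 can ensure $\overline A\le\theta$.

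**Topology of objectives.** An objective $O$ is *open* if it is a union of sets $uC^\omega$ with $u\in C^*$. The *winning continuations* of $u\in C^*$ are the words $w$ with $uw\in O$. The objective is *step-monotonic* if, for any two finite words of equal length, the winning continuations of one include those of the other.

**Theorem 4** ([BIPTV24, Theorem 16]). *If a prefix-independent objective is a countable intersection of open, step-monotonic objectives, then step-counter strategies suffice for it over finitely branching arenas.*

## 3 Lower bounds

We look for many possible pasts, any two of which can be separated in either direction by a common future. Such antichains govern the memory of safety objectives [CFH24], and we turn them into games in the manner of the number-matching arenas of [BIPTV24]. Since our objectives ignore prefixes, the test must be repeated forever. We repeat it on widely separated time scales, as in the classical examples on Abel and Cesàro limits (see [BFZ14, Example 2]).

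Fix a kernel and let $P(f)=\sup_{T>0}A_T(f)$. For functions $u$ on $(0,1)$ and $z$ on $[1,\infty)$, we write $uz$ for their common extension to $(0,\infty)$.

**Definition 5.** A *separating family* of size $M\ge2$ and margin $\varepsilon>0$ consists of measurable functions
$$u_i\colon(0,1)\to[-1,1],\qquad z_{i,j}\colon[1,\infty)\to[-1,1]\qquad(1\le i,j\le M,\ i\ne j),$$
all equal to one constant $\beta$ outside some interval $[1/R,R]$, such that
$$P(u_iz_{i,j})\le-\varepsilon\quad\text{and}\quad P(u_jz_{i,j})\ge\varepsilon\qquad\text{for all }i\ne j.$$
The family is *balanced* if all the $u_i$ have the same integral.

**Lemma 6.** *Suppose that the kernel has a separating family of size $M$ and margin $\varepsilon$, and let $X\in\{\overline A,\underline A\}$. There is an acyclic arena of out-degree at most two, with weights in $\{-1,0,1\}$, and a vertex from which*

1. *Player 1 can ensure $X\ge\varepsilon$;*
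2. *every SC + $K$ strategy with $K<M$ has a consistent play with $X\le-\varepsilon$.*

*If the family is balanced, then item 2 also holds for SC + RC + $K$ strategies.*

*Proof.* We first treat $X=\overline A$.

*The arena.* Let $d=\lceil\log_2M\rceil$. A player *selects* one of at most $M$ options by descending a tree of depth $d$ and out-degree at most two, whose edges have weight $0$.

Let $F$ take values in $[-1,1]$, let $a<b$ be integers, and put $I(t)=\int_a^tF$. A path *follows $F$ on $[a,b)$* if its weights are $\lfloor I(n+1)\rfloor-\lfloor I(n)\rfloor$ for $a\le n<b$. These weights lie in $\{-1,0,1\}$, and their partial sums are the numbers $\lfloor I(n)\rfloor$.

Enlarge $R$ to an integer at least $2d$. For $r\ge1$, let $N_r=R^{2r^2}$ and $s_{r+1}=RN_r$, and let $s_1=0$. Note that $s_r+d\le N_r/R$. Round $r$ starts at time $s_r$ in a vertex $x_r$ and proceeds as follows (Figure 1).

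- Player 2 selects an index $i$. A path then follows $u_i(\cdot/N_r)$ on $[s_r+d,N_r)$. All $M$ such paths end in the same vertex $y_r$.
- Player 1 selects an index $j$, and Player 2 then selects an index $l\ne j$.
- A path follows $z_{l,j}(\cdot/N_r)$ on $[N_r+2d,s_{r+1})$ and ends in $x_{r+1}$.

The initial vertex is $x_1$.

```
         ┌── u_1 ──┐
  [x_r] ─┼── ... ──┼─► (y_r) ── j ──► [ ] ── l ≠ j ──► z_{l,j} ──► [x_{r+1}]
         └── u_M ──┘
 time s_r            time N_r                                     time R·N_r
```
*Figure 1. One round. Round brackets mark Player 1 and square brackets mark Player 2.*

*The payoff of a play.* Consider a play with weight sequence $w$. Let $f_r=u_iz_{l,j}$, where $i,j,l$ are the indices selected in round $r$. We claim that
$$\overline A(w)=\limsup_{r\to\infty}P(f_r).\tag{1}$$

Define $F(t)=f_r(t/N_r)$ for $s_r\le t<s_{r+1}$. For $t$ in round $r$ we have $\int_0^t(w-F)=O(dr)=o(t)$. By Lemma 2, we may replace $w$ by $F$.

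Given a large $T$, let $r=r(T)$ satisfy $\sqrt{N_{r-1}N_r}\le T<\sqrt{N_rN_{r+1}}$. The functions $F$ and $f_r(\cdot/N_r)$ agree almost everywhere on $[RN_{r-1},N_{r+1}/R]$, since both equal $\beta$ on the part of this interval after round $r$. Hence $|A_T(F)-A_{T/N_r}(f_r)|$ is at most twice the mass of $\varphi$ outside $[RN_{r-1}/T,\ N_{r+1}/(RT)]$. The endpoints of this interval tend to $0$ and $\infty$, so
$$A_T(F)=A_{T/N_{r(T)}}(f_{r(T)})+o(1).$$
This gives "$\le$" in (1). For "$\ge$", note that the $f_r$ range over a finite set, and that for each fixed $\tau>0$ we have $r(\tau N_r)=r$ for all large $r$.

*Item 1.* Player 1 always selects $j=i$. Then $f_r=u_jz_{l,j}$, so $P(f_r)\ge\varepsilon$ in every round.

*Item 2.* The vertex $y_r$ is always reached at time $N_r$. So the index $j$ selected by an SC + $K$ strategy depends only on its memory state at $y_r$. As $K<M$, some index $i$ is selected in no memory state. Player 2 selects this $i$, and later selects $l=i$. Then $f_r=u_iz_{i,j}$, so $P(f_r)\le-\varepsilon$ in every round.

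If the family is balanced, then all paths from $x_r$ to $y_r$ have the same total weight, because $s_r+d\le N_r/R$. The value of the reward counter at $y_r$ is then determined before Player 2 selects $i$, and the same argument applies.

*The case $X=\underline A$.* Build the arena from $u'_i=-u_i$ and $z'_{i,j}=-z_{j,i}$. Then $\inf_TA_T(u'_iz'_{i,j})\le-\varepsilon$ and $\inf_TA_T(u'_jz'_{i,j})\ge\varepsilon$. The proof of (1) gives $\underline A(w)=\liminf_r\inf_TA_T(f_r)$, and the rest is unchanged. ∎

**Corollary 7.** *If a kernel has separating families of unbounded size, then SC + FM strategies suffice for none of its four objectives. If the families are balanced, the same holds for SC + RC + FM strategies.*

*Proof.* Fix $X\in\{\overline A,\underline A\}$. Player 2 moves along an infinite path with weights $1$. From its $K$-th vertex he may enter an arena given by Lemma 6 for a family of size greater than $K$. Staying on the path forever gives $X=1$, so Player 1 can ensure $X>0$ by prefix-independence. Against a strategy with $K$ memory states, Player 2 enters the $K$-th arena. This only shifts the counters by constants, so he obtains $X<0$. ∎

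We now construct large families for the Abel kernel. The Abel mean of an eventually constant step function with steps of equal length is a polynomial in the discount factor per step. Each past will encode a polynomial of degree $n$ with $\Theta(n^2)$ bits of information. The future subtracts a penalty with a double root at a point $a$, and so tests the value of the polynomial at $a$.

**Lemma 8.** *For every positive multiple $n$ of $8$, the Abel kernel has a balanced separating family of size $2^{n^2/8}$ and margin $2^{-34n}$.*

*Proof.* *The polynomials.* Consider the nodes $l/n$ for $0\le l\le n$. Call the $n/4$ nodes in $[\frac12,\frac34)$ *test nodes*, and group them into $n/8$ ordered pairs. Let $\mathcal P$ be the set of polynomials of degree at most $n$ that vanish at all other nodes and, on each pair, take values of the form $(y,-y)$ with $y\in\{0,\dots,2^n-1\}$.

Then $|\mathcal P|=2^{n^2/8}$, and each $p\in\mathcal P$ has $p(0)=p(1)=0$. For distinct $p,q\in\mathcal P$, there is a test node $a$ with
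$$p(a)\le q(a)-1.\tag{2}$$

Let $\|p\|$ be the sum of the absolute values of the coefficients of $p$. The Lagrange polynomial $\prod_{k\ne l}\frac{nx-k}{l-k}$ has norm at most
$$\frac{(2n)!/n!}{l!\,(n-l)!}=\binom{2n}{n}\binom nl .$$
These bounds sum to at most $8^n$. So $\|p\|\le H:=16^n$ for all $p\in\mathcal P$.

*The family.* Let $m=n+1$, $\delta=2^{-33n}$ and $\beta=-2H\delta$. Given distinct $p,q\in\mathcal P$, choose $a$ as in (2) and put
$$\zeta=a^{-m}\Big(\frac{2H}{1-a}-q(a)+\frac12\Big),\qquad\text{so that}\quad0<\zeta\le9H2^m .$$
For $\pi\in\{p,q\}$, consider the polynomial
$$B(x)=\sum_lB_lx^l=\delta\,\pi(x)+x^m\Big(\delta\zeta-\frac14(x-a)^2\Big).$$
Let $f$ take the value $\beta+B_l$ on $[\frac lm,\frac{l+1}m)$ for each $l\ge0$.

The restriction of $f$ to $(0,1)$ depends only on $\pi$, and we call it $u_\pi$. The restriction to $[1,\infty)$ is the same for $\pi=p$ and $\pi=q$, and we call it $z_{p,q}$. We have $|f|\le3H\delta+\delta\zeta+\frac38\le1$. Since $\pi(0)=0$, the function $f$ equals $\beta$ outside $[1/m,m]$. Since $\pi(1)=0$, the integral of $u_\pi$ is $\beta$, so the family is balanced.

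*The margin.* As $T$ ranges over $(0,\infty)$, the number $x=e^{-1/(mT)}$ ranges over $(0,1)$. We have
$$A_T(f)=\beta+(1-x)B(x)=\delta\,G(x)-Q(x),$$
where
$$G(x)=-2H+(1-x)\big(\pi(x)+\zeta x^m\big),\qquad Q(x)=\tfrac14(1-x)\,x^m(x-a)^2\ge0 .$$
By the choice of $\zeta$, we have $G(a)=(1-a)\big(\pi(a)-q(a)+\frac12\big)$.

If $\pi=q$, then $G(a)\ge\frac18$ and $Q(a)=0$. Hence $P(u_qz_{p,q})\ge\delta/8\ge2^{-34n}$.

Now let $\pi=p$. Then $G(a)\le-\frac18$ by (2), and $G(1)=-2H\le-\frac18$. The polynomial $G+2H$ has degree at most $n+2$ and norm at most $2(H+9H2^m)\le40\cdot2^{5n}$. So $G\le2^{7n}$ and $|G'|\le2^{7n}$ on $[0,1]$. Let $\rho=2^{-7n-4}$. There are three cases.

- If $x\le\frac14$, then $G(x)\le-2H+H+9H2^{-m}\le-\frac1{16}$.
- If $x$ is within $\rho$ of $a$ or of $1$, then $G(x)\le-\frac18+2^{7n}\rho=-\frac1{16}$.
- Otherwise, $Q(x)\ge\frac14\rho^34^{-m}=2^{-23n-16}\ge2^{-25n}$, while $\delta G(x)\le2^{-26n}$.

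In each case $\delta G(x)-Q(x)\le-\delta/16$. Hence $P(u_pz_{p,q})\le-2^{-34n}$. ∎

**Theorem 9.** *Over finitely branching arenas, SC + RC + FM strategies suffice for none of the four objectives of the Abel kernel. Moreover, for this kernel and $X\in\{\overline A,\underline A\}$,*
$$K_X(\varepsilon)\ge2^{\Omega(\log^2(1/\varepsilon))}\qquad\text{as }\varepsilon\to0,$$
*and this bound persists if strategies may also use a reward counter.*

*Proof.* The first claim follows from Lemma 8 and Corollary 7. For the second, let $n$ be the largest multiple of $8$ with $2^{-34n}\ge\varepsilon$, and apply Lemma 6 to the family of Lemma 8. Player 1 can ensure $X\ge\varepsilon$, but no SC + RC + $K$ strategy with $K<2^{n^2/8}$ ensures $X\ge0$. ∎

## 4 A matching upper bound for the Abel mean

In this section, $A_T$ refers to the Abel kernel.

**Theorem 10.** *For the Abel kernel and $X\in\{\overline A,\underline A\}$, we have $K_X(\varepsilon)\le2^{O(\log^2(1/\varepsilon))}$. Hence $\log K_X(\varepsilon)=\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$.*

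Fix $\varepsilon\in(0,\frac12]$ and let $L=\lceil\ln(1/\varepsilon)\rceil$. We build a strategy with $2^{O(L^2)}$ states that loses at most $11\varepsilon$. In this section, words may have real letters in $[-1,1]$, and finite words are padded with zeros when $A_T$ is applied to them.

The first lemma compresses a word to $O(L^2)$ bits. It is a variant of the classical entropy estimate for analytic functions [KT59], obtained by rounding Taylor coefficients (proof in Appendix A).

**Lemma 11.** *For each $t\ge1$, there is a map $\pi_t\colon[-1,1]^t\to[-1,1]^t$ with at most $K_0=(2e^{16L}+1)^{16L}$ values such that, for all $u$ and all $T$ with $t/T\le2L$,*
$$|A_T(u)-A_T(\pi_t(u))|\le3e^{-14L}\,t/T .$$

Compressing after every step would accumulate too much error. We therefore compress only at *checkpoints* $j=0,1,\ldots$, which occur at times
$$t_0=0,\qquad t_{j+1}=t_j+1+\lfloor\varepsilon t_j\rfloor .$$
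For $j\ge1$ we have $(1+\varepsilon)t_j\le t_{j+1}\le2t_j$. *Block $j$* consists of the $\ell_j=t_{j+1}-t_j$ positions $n$ with $t_j\le n<t_{j+1}$. For $|b|\le\ell_j$, let $[b]_j$ be the constant word of length $\ell_j$ and sum $b$. For a word $q$ of length $t_j$, let
$$\Delta_j(q,b)=\pi_{t_{j+1}}(q\,[b]_j).$$

A horizon $T$ is *due* at checkpoint $j\ge2$ if $t_{j-1}<LT\le t_j$. In that case $L\le t_j/T\le2L$. Every $T>1$ is due at exactly one checkpoint.

The next lemma says that iterating $\Delta$ tracks the Abel means, and that underestimating the block sums is safe (proof in Appendix A).

**Lemma 12.** *Let $w$ be an infinite word whose sum over block $j$ is $b_j$. Let $J\ge0$ and $q_J\in[-1,1]^{t_J}$. For $j\ge J$, let $-\ell_j\le b'_j\le b_j$ and $q_{j+1}=\Delta_j(q_j,b'_j)$. Then, for all large $j$ and all $T$ due at $j$,*
$$A_T(q_j)\le A_T(w)+5\varepsilon .$$
*If $b'_j=b_j$ for all $j\ge J$, then also $A_T(q_j)\ge A_T(w)-5\varepsilon$ for these $j$ and $T$.*

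Blocks grow without bound, so a strategy with finitely many states cannot compute their sums. Instead, ours assumes the worst sum compatible with what it knows. This adapts the idea of imitating a worst history from [BIPTV24, Lemma 14]. For $\underline A$, we combine it with the standard ordinal ranks for co-Büchi conditions.

*Proof of Theorem 10.* Let $\sigma'$ ensure $X\ge\theta$ from $v_0$. Let $\mathcal H$ be the set of histories from $v_0$ consistent with $\sigma'$. It contains finitely many histories of each length.

Consider $h\in\mathcal H$ with $t_j\le|h|<t_{j+1}$. Its *summary* is the word obtained from the empty word by applying $\Delta_0,\dots,\Delta_{j-1}$ to the sums of its completed blocks. Its *remainder* $s(h)$ is the sum of its weights in the unfinished block $j$.

A summary $q$ at checkpoint $j$ is *high* if $A_T(q)\ge\theta-6\varepsilon$ for some $T$ due at $j$. It is *low* if $A_T(q)<\theta-6\varepsilon$ for some $T$ due at $j$.

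*Labels and ranks.* We give each $h\in\mathcal H$ a label and an ordinal rank $\mathrm{rk}(h)$.

- Suppose that $X=\overline A$. By Lemma 12, every play consistent with $\sigma'$ has a high summary at infinitely many checkpoints. By Kőnig's lemma, there are $0=j_0<j_1<\cdots$ such that every such play has a high summary at some checkpoint in each interval $(j_k,j_{k+1}]$. The label of $h$ is its summary together with one bit. If the last checkpoint of $h$ is $j\in(j_k,j_{k+1}]$, the bit says whether $h$ had a high summary at a checkpoint in $(j_k,j]$. The empty history has bit $0$. All ranks are $0$.

- Suppose that $X=\underline A$. Call a history *bad* if it ends exactly at a checkpoint with a low summary. By Lemma 12, every play consistent with $\sigma'$ has finitely many bad prefixes. So we can define, by well-founded recursion,
$$\mathrm{rk}(h)=\sup\{\mathrm{rk}(h')+1\mid h'\in\mathcal H\text{ is a bad proper extension of }h\}.$$
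The label of $h$ is its summary.

In both cases, the histories of a given length have at most $2K_0$ labels, and labels change only at checkpoints. For $he\in\mathcal H$ we have $\mathrm{rk}(he)\le\mathrm{rk}(h)$. In the second case, this inequality is strict if $he$ is bad.

*The strategy.* Call $h\in\mathcal H$ *minimal* if it has the least rank among the histories in $\mathcal H$ with the same length and last vertex. Consider a triple $(v,n,m)$ such that some minimal history of length $n$ ends in $v$ and has label $m$. Among these histories, fix one with the least remainder, and call it the *representative* of the triple.

The strategy $\sigma$ stores a label, initially that of the empty history. At vertex $v$ and time $n$ with label $m$, let $h$ be the representative of $(v,n,m)$. If $v\in V_1$, then $\sigma$ plays $\sigma'(h)$. Whoever owns $v$, the edge $e$ that is taken satisfies $he\in\mathcal H$. The memory is updated as follows.

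- If $he$ is minimal, then $\sigma$ stores the label of $he$.
- Otherwise $\sigma$ *resets*: it stores the label of a fixed minimal history with the same length and last vertex as $he$.

In both cases the new triple has a representative. Numbering the labels separately for each $n$ shows that $\sigma$ uses a step counter and at most $2K_0$ states.

*Correctness.* Consider a play $e_0e_1\ldots$ consistent with $\sigma$, with weight sequence $w$ and block sums $b_j$. Let $h_n$ be the representative used at time $n$. Then
$$\mathrm{rk}(h_{n+1})\le\mathrm{rk}(h_ne_n)\le\mathrm{rk}(h_n),$$
and the first inequality is strict at a reset. So the ranks are constant from some time $t_J$ on, and there are no further resets. For $n\ge t_J$, the history $h_{n+1}$ therefore has the same label as $h_ne_n$, and $s(h_{n+1})\le s(h_ne_n)$.

Remainders are $0$ at checkpoints. By induction within block $j\ge J$, the remainder $s(h_n)$ is at most the sum of the weights actually seen so far in that block. For $n=t_{j+1}-1$, the number $b'_j=s(h_n)+\mathsf{col}(e_n)$ thus satisfies $-\ell_j\le b'_j\le b_j$. The summaries $q_j$ stored by $\sigma$ at the checkpoints satisfy $q_{j+1}=\Delta_j(q_j,b'_j)$. By Lemma 12,
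$$A_T(w)\ge A_T(q_j)-5\varepsilon\qquad\text{for all large }j\text{ and all }T\text{ due at }j.\tag{3}$$

If $X=\underline A$, then no $h_ne_n$ with $n\ge t_J$ is bad, since the ranks are constant. So no $q_j$ with $j>J$ is low, and (3) gives $\underline A(w)\ge\theta-11\varepsilon$.

If $X=\overline A$, then there are no resets at all. The bit stored at checkpoint $j_{k+1}$ is the bit of a history in $\mathcal H$, so it equals $1$. By the update rule, this bit also says whether some $q_j$ with $j_k<j\le j_{k+1}$ is high. Hence infinitely many $q_j$ are high, and (3) gives $\overline A(w)\ge\theta-11\varepsilon$.

Thus $K_X(11\varepsilon)\le2K_0=2^{O(L^2)}$. The matching lower bound is Theorem 9. ∎

## 5 Arbitrary kernels

A kernel is a *power law* if, for some $\alpha,b>0$, it is almost everywhere a constant multiple of
$$x^{\alpha-1}\mathbf 1_{(0,b)}(x)\qquad\text{or of}\qquad x^{-\alpha-1}\mathbf 1_{(b,\infty)}(x).$$
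Of the four kernels in Example 1, only the first is a power law.

**Theorem 13.** *For every kernel $\varphi$, the following are equivalent.*

1. *$\varphi$ is a power law.*
2. *$\overline A_{\ge0}$ is a countable intersection of open, step-monotonic objectives.*
3. *Step-counter strategies suffice for $\overline A_{\ge0}$ over finitely branching arenas.*
4. *SC + FM strategies suffice for $\overline A_{\ge0}$ over finitely branching arenas.*

*If $\varphi$ is not a power law, then SC + FM strategies suffice for none of its four objectives, and both $K_{\overline A}(\varepsilon)$ and $K_{\underline A}(\varepsilon)$ are unbounded as $\varepsilon\to0$.*

We begin with the positive direction. For a power law, the past influences the future through a single number.

**Lemma 14.** *If $\varphi$ is a power law, then $\overline A_{\ge0}$ is a countable intersection of open, step-monotonic objectives.*

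*Proof.* Rescaling $T$, we may assume $b=1$. We have $\overline A_{\ge0}=\bigcap_{m\ge1}O_m$, where
$$O_m=\{w\mid A_T(w)>-1/m\text{ for some }T\ge m\}.$$
Call such a $T$ a *witness*. If two words share their first $n$ letters, their values of $A_T$ differ by at most $2\int_{n/T}^\infty\varphi$. So $O_m$ is open. Now let $u$ be a word of length $n$.

For a power law of the first kind, $T\ge m$ is a witness for $w$ if and only if $\int_0^Tt^{\alpha-1}(w(t)+\frac1m)\,dt>0$. If $u$ already provides a witness $T\le n$, then all its continuations win. Otherwise, its winning continuations depend only on $n$ and on $\int_0^nt^{\alpha-1}u(t)\,dt$, and they increase with this number.

For the second kind, the condition is $\int_T^\infty t^{-\alpha-1}(w(t)+\frac1m)\,dt>0$. Witnesses $T\ge n$ do not depend on $u$, so $u$ is irrelevant if $n<m$. If $n\ge m$, the winning continuations of $u$ depend only on $n$ and on
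$$\max_{m\le T\le n}\int_T^nt^{-\alpha-1}\big(u(t)+\tfrac1m\big)\,dt,$$
and they increase with this number. In both cases $O_m$ is step-monotonic. ∎

For the converse we measure time logarithmically, so that stretching the kernel becomes a translation. Let $k(s)=e^s\varphi(e^s)$, a probability density on $\mathbb R$. For a bounded measurable $g\colon\mathbb R\to\mathbb R$, put
$$Sg(\tau)=\int k(s)\,g(s+\tau)\,ds,\qquad \mathrm{top}(g)=\sup_\tau Sg(\tau).$$
A *peak* of $g$ is a point at which $Sg$ attains $\mathrm{top}(g)$. The function $Sg$ is continuous, and $\|Sg\|_\infty\le\|g\|_\infty$. If $g$ tends to $0$ at $\pm\infty$, then so does $Sg$, and so $g$ has a peak whenever $\mathrm{top}(g)>0$.

We look for one past, two futures, and a change to the past that helps with the first future but hurts with the second.

**Definition 15.** A *fork* consists of a real $c$ and bounded measurable functions $g_1,g_2,\xi,\eta$ with compact support such that:

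- $g_1=g_2$ and $\eta=0$ on $(-\infty,c)$, and $\xi=0$ on $[c,\infty)$;
- $\mathrm{top}(g_1)=\mathrm{top}(g_2)>0$;
- all peaks of $g_1$ lie in $U_1=\{S\xi>0,\ S\eta>0\}$, and all peaks of $g_2$ lie in $U_2=\{S\xi<0,\ S\eta>0\}$.

**Lemma 16.** *A kernel with a fork has separating families of every size $M\ge2$.*

*Proof.* Let $\theta=\mathrm{top}(g_1)$. For $\iota\in\{1,2\}$, define the continuous function
$$p_\iota(x,y)=\mathrm{top}(g_\iota+x\xi+y\eta).$$
The set $U_\iota$ is open and contains all peaks of $g_\iota$, and $Sg_\iota$ vanishes at infinity. So the supremum of $Sg_\iota$ outside $U_\iota$ is less than $\theta$. Hence there is $\rho>0$ such that, for $|x|,|y|\le\rho$, the function $g_\iota+x\xi+y\eta$ has a peak $\tau\in U_\iota$. Evaluating at $\tau$ gives
$$p_\iota(x',y')\ge p_\iota(x,y)+(x'-x)\,S\xi(\tau)+(y'-y)\,S\eta(\tau).$$
It follows that on $[-\rho,\rho]^2$ both functions are strictly increasing in $y$, that $p_1$ is strictly increasing in $x$, and that $p_2$ is strictly decreasing in $x$.

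In particular, $p_\iota(0,-\rho)<\theta<p_\iota(0,\rho)$. By continuity, there is $\rho'\in(0,\rho]$ such that, for $|x|\le\rho'$ and both $\iota$, some $y\in[-\rho,\rho]$ satisfies $p_\iota(x,y)=\theta$.

Choose distinct $x_1,\dots,x_M\in[-\rho',\rho']$. Given $i\ne j$, let $\iota=1$ if $x_i<x_j$ and $\iota=2$ otherwise. Choose $y\in[-\rho,\rho]$ with $p_\iota(\frac{x_i+x_j}2,y)=\theta$. Then
$$p_\iota(x_i,y)<\theta<p_\iota(x_j,y).\tag{4}$$
Writing $s=c+\ln t$, define
$$u_i(t)=\gamma\big(g_1(s)+x_i\xi(s)-\theta\big)\quad(t<1),\qquad z_{i,j}(t)=\gamma\big(g_\iota(s)+y\eta(s)-\theta\big)\quad(t\ge1),$$
where $\gamma>0$ is small enough for all values to lie in $[-1,1]$.

These functions equal $-\gamma\theta$ outside a compact subset of $(0,\infty)$. A change of variables gives $P(u_lz_{i,j})=\gamma\,(p_\iota(x_l,y)-\theta)$ for every $l$. The finitely many strict inequalities (4) therefore provide a positive margin. ∎

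**Lemma 17.** *Every kernel that is not a power law has a fork.*

The proof is in Appendix B and has two cases. If there is a point on neither side of which $k$ is an exponential function, then the future can move a single peak slightly left or right, and the past can favour either position. Otherwise $k$ consists of two exponential pieces, and we let an early peak compete with a much later one.

*Proof of Theorem 13.* Lemma 14 gives $1\Rightarrow2$. Theorem 4 and prefix-independence give $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. If $\varphi$ is not a power law, then it has separating families of every size by Lemmas 16 and 17. Corollary 7 and Lemma 6 then give the last sentence of the theorem, and hence $4\Rightarrow1$. ∎

## 6 Conclusion

Among averages defined by a probability density, the sufficiency of step counters for "$\limsup\ge0$" over finitely branching arenas extends from the mean payoff to the power laws and no further. For the Abel mean, a loss of at most $\varepsilon$ costs $\Theta(\log^2(1/\varepsilon))$ additional bits in the worst case, and a reward counter does not reduce this order.

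We have not determined the growth of $K_X(\varepsilon)$ for the remaining kernels, such as the Cesàro means of higher order. Randomised strategies, and distributions without a density, are also left open.

## A Missing proofs for Section 4

Throughout, $\lambda=e^{-1/T}$, so that $1-\lambda\le1/T$.

*Proof of Lemma 11.* Let $D=16L$. For $u=c_0\ldots c_{t-1}$ and $0\le k<D$, define the moment
$$\mu_k(u)=\frac1t\sum_{n<t}c_n\,(n/t)^k\in[-1,1].$$
Partition $[-1,1]$ into at most $2e^D+1$ intervals of length at most $e^{-D}$. Call two words equivalent if, for each $k<D$, their $k$-th moments lie in the same interval. Let $\pi_t$ map each word to a fixed member of its class. There are at most $K_0$ classes.

Let $s=t/T\le2L$. For $0\le y\le s$, Taylor's theorem gives
$$\Big|e^{-y}-\sum_{k<D}\frac{(-y)^k}{k!}\Big|\le\frac{s^D}{D!}\le\Big(\frac{es}D\Big)^D\le\Big(\frac e8\Big)^D\le e^{-D}.$$
Since $\lambda^n=e^{-sn/t}$ and $(1-\lambda)t\le s$, the value $A_T(u)$ is within $se^{-D}$ of
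$$(1-\lambda)\,t\sum_{k<D}\frac{(-s)^k}{k!}\,\mu_k(u).$$
So the values of two equivalent words differ by at most $s(e^s+2)e^{-D}\le3se^{-14L}$. ∎

*Proof of Lemma 12.* Let $j>J$ and let $T$ be due at $j$. We compare $w$ with $q_j$ through the two words
$$\bar w=[b_0]_0[b_1]_1\cdots\qquad\text{and}\qquad u=q_J\,[b'_J]_J\cdots[b'_{j-1}]_{j-1}.$$

*From $w$ to $\bar w$.* Write $w=c_0c_1\ldots$, and let $\bar\lambda_n$ be the mean of $\lambda^{n'}$ over the positions $n'$ in the block of $n$. Then $A_T(\bar w)=(1-\lambda)\sum_nc_n\bar\lambda_n$. Any two positions $n,n'$ in one block satisfy $n'\le(1+\varepsilon)n$. So both $\lambda^n$ and $\bar\lambda_n$ lie between $\lambda^{(1+\varepsilon)n}$ and $\lambda^{n/(1+\varepsilon)}$. Summing over $n$ gives
$$|A_T(w)-A_T(\bar w)|\le\frac{1-\lambda}{1-\lambda^{1/(1+\varepsilon)}}-\frac{1-\lambda}{1-\lambda^{1+\varepsilon}}\le(1+\varepsilon)-\frac1{1+\varepsilon}\le2\varepsilon .$$
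Here we twice used Bernoulli's inequality, in the form $1-y^{1+\varepsilon}\le(1+\varepsilon)(1-y)$ for $0<y<1$.

*From $\bar w$ to $u$.* The first $t_J$ letters account for a difference of at most $2t_J/T$, which is at most $\varepsilon$ for large $j$. The letters of $\bar w$ from position $t_j$ on contribute at most $e^{-t_j/T}\le e^{-L}\le\varepsilon$ in absolute value. In between, $u$ is letterwise at most $\bar w$. Hence $A_T(u)\le A_T(\bar w)+2\varepsilon$. If $b'_i=b_i$ for all $i\ge J$, then $|A_T(u)-A_T(\bar w)|\le2\varepsilon$.

*From $u$ to $q_j$.* For $i\le j$ we have $t_i/T\le2L$, so Lemma 11 applies to every compression. As $A_T$ is linear in the letters, the errors add up. Using $\sum_{i\le j}t_i\le2t_j/\varepsilon$, we obtain
$$|A_T(q_j)-A_T(u)|\le3e^{-14L}\sum_{i=J+1}^j\frac{t_i}T\le\frac{12L\,e^{-14L}}\varepsilon\le\frac{e^{-2L}}\varepsilon\le\varepsilon .$$

Adding the three estimates proves both claims. ∎

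## B Missing proofs for Section 5

Consider the smooth functions $g$ such that $g$, $g'$ and $g''$ tend to $0$ at $\pm\infty$, with the norm $\|g\|_\infty+\|g'\|_\infty+\|g''\|_\infty$. The operator $S$ commutes with the first two derivatives and does not increase this norm. Call such a $g$ *sharp* if $\mathrm{top}(g)>0$, it has exactly one peak $\tau$, and $(Sg)''(\tau)<0$.

Every function close enough to a sharp $g$ is sharp, with a nearby peak. Indeed, take a small interval around $\tau$ on which $(Sg)''$ is bounded above by a negative constant. Outside this interval, the supremum of $Sg$ is less than $Sg(\tau)$. Both properties survive small perturbations.

**Lemma 18.** *For every kernel, there is a sharp function with compact support whose peak is $0$.*

*Proof.* Let $\psi$ be an even, smooth probability density with compact support. Put $\kappa=k*\psi$ and $g_0=\kappa*\psi$. Both functions and all their derivatives are integrable, are bounded, and vanish at infinity. Since $\psi$ is even,
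$$Sg_0(\tau)=\int\kappa(s)\,\kappa(s+\tau)\,ds=\|\kappa\|_2^2-\tfrac12\|\kappa-\kappa(\cdot+\tau)\|_2^2 .$$
A probability density is not periodic, so $0$ is the only peak. Moreover, $(Sg_0)''(0)=-\|\kappa'\|_2^2<0$. Thus $g_0$ is sharp.

Multiplying $g_0$ by a sufficiently wide smooth cut-off function is a small perturbation, and so gives a sharp function with compact support. A translation moves its peak to $0$. ∎

*Proof of Lemma 17.* Say that $k$ is *exponential* on an interval if it equals $ae^{\alpha s}$ almost everywhere on it, for some $a\ge0$ and $\alpha\in\mathbb R$.

**Case 1: for some $c$, the density $k$ is exponential on neither $(-\infty,c)$ nor $(c,\infty)$.**

Let $I$ be either of these half-lines. On the smooth functions with compact support in $I$, consider the linear map
$$\Lambda(f)=\big(Sf(0),(Sf)'(0)\big)=\Big(\int kf,\ \int kf'\Big).$$
This map is onto $\mathbb R^2$. Otherwise, $bk'=ak$ would hold on $I$ in the sense of distributions for some $(a,b)\ne(0,0)$, and $k$ would be exponential on $I$. So we can choose $\xi$ supported in $(-\infty,c)$, and $\zeta,\eta$ supported in $(c,\infty)$, with
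$$\Lambda(\xi)=\Lambda(\zeta)=(0,1),\qquad\Lambda(\eta)=(1,0).$$

Let $g$ be given by Lemma 18. For small $\mu$ and $\nu$, the function $g_{\mu,\nu}=g+\mu\zeta+\nu\eta$ is sharp, and its peak $\tau(\mu,\nu)$ is the solution near $0$ of $(Sg_{\mu,\nu})'(\tau)=0$. By the implicit function theorem, the peak and its height are continuously differentiable in $(\mu,\nu)$, with
$$\tau(\mu,\nu)=\frac\mu{|(Sg)''(0)|}+o(|\mu|+|\nu|),\qquad\mathrm{top}(g_{\mu,\nu})=\mathrm{top}(g)+\nu+o(|\mu|+|\nu|).$$
A second application of the theorem gives a function $\nu(\mu)=o(\mu)$ with $\mathrm{top}(g_{\mu,\nu(\mu)})=\mathrm{top}(g)$. For small $\mu\ne0$, the peak of $g_{\mu,\nu(\mu)}$ is close to $0$ and has the sign of $\mu$.

Near $0$ we have $S\xi(\tau)=\tau+o(\tau)$ and $S\eta(\tau)>0$. Let $g_1$ and $g_2$ be $g_{\mu,\nu(\mu)}$ for a small positive and a small negative $\mu$, respectively. Both agree with $g$ on $(-\infty,c)$, so $(c,g_1,g_2,\xi,\eta)$ is a fork.

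**Case 2: for every $c$, the density $k$ is exponential on $(-\infty,c)$ or on $(c,\infty)$.**

The points $c$ with the first property form a closed set, as do those with the second. Neither set is all of $\mathbb R$, because no probability density is exponential on $\mathbb R$. The two sets cover $\mathbb R$, so they intersect by connectedness.

Translating $k$ translates all functions $Sf$ by the same amount, which preserves forks. We may therefore assume that
$$k(s)=a_-e^{\alpha s}\quad(s<0),\qquad k(s)=a_+e^{-\alpha's}\quad(s>0).$$
If $a_-$ or $a_+$ were $0$, then $\varphi$ would be a power law. So both are positive, and $\alpha,\alpha'>0$ by integrability.

Let $c=1$. The functions $k$ and $e^{\alpha s}$ are linearly independent on $(-1,1)$. So there is a bounded $\xi$ supported in $(-1,1)$ with $\int k\xi>0>\int e^{\alpha s}\xi(s)\,ds$. Then $S\xi(0)>0$, while for $\tau\ge1$,
$$S\xi(\tau)=a_-e^{-\alpha\tau}\int e^{\alpha s}\xi(s)\,ds<0 .$$
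Let $\eta$ be the indicator of $[1,2]$. Then $S\eta>0$ everywhere.

Let $g_1$ be given by Lemma 18, and let $\theta=\mathrm{top}(g_1)$. Its only peak is $0$, which lies in $U_1$. The function $S(g_1-\eta)$ is everywhere less than $\theta$ and vanishes at infinity, so $\mathrm{top}(g_1-\eta)<\theta$.

Choose $\nu_0$ with $\nu_0\,\mathrm{top}(\eta)>\theta+\|g_1-\eta\|_\infty$. Then choose $D\ge0$ so large that
$$\nu_0\,S\eta(\tau-D)<\theta-\mathrm{top}(g_1-\eta)\qquad\text{for all }\tau\le1.\tag{5}$$
The quantity $\mathrm{top}\big(g_1-\eta+\nu\,\eta(\cdot-D)\big)$ is continuous in $\nu$. It is less than $\theta$ at $\nu=0$ and greater than $\theta$ at $\nu=\nu_0$. Choose $\nu\in(0,\nu_0)$ at which it equals $\theta$, and put
$$g_2=g_1-\eta+\nu\,\eta(\cdot-D).$$
Then $g_2=g_1$ on $(-\infty,1)$. By (5), every peak of $g_2$ is greater than $1$, and hence lies in $U_2$. So $(1,g_1,g_2,\xi,\eta)$ is a fork. ∎
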